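# A Sharp Threshold for Swap Randomization of Discretized Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real-valued matrix can be randomized by dividing its values into $q$ classes and repeatedly rotating the corners of a rectangle whose opposite corners lie in the same class. This keeps the class counts of every row and column, but it cannot always reach all matrices with these counts. We ask how much it reaches on typical data. For an $m\times n$ matrix of bounded aspect ratio with independent uniform entries, and with the same $q$ classes used for rows and columns, there is a sharp threshold at $q=16\sqrt{mn/27}\approx3.079\sqrt{mn}$. If $q$ is smaller by any constant factor, then with high probability the rotations reach all but a vanishing fraction of the rearrangements with the given counts. If $q$ is larger by any constant factor, most entries can never be moved. We determine their limiting fraction, which jumps from $0$ to $e^{-1/4}$ across the threshold. The results concern reachability and give no bound on the mixing time.

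**Keywords:** swap randomization; real-valued matrix; Markov chain Monte Carlo; irreducibility; sharp threshold; bootstrap percolation

## 1. INTRODUCTION

A randomization test compares a dataset with random datasets that share some of its statistics. When the random datasets come from a Markov chain, the comparison involves only the states that the chain can reach. If these form a small part of the intended state space, the test preserves more structure than its user has asked for.

Ojala *et al.* [1] introduced the method *SwapDiscretized* for randomizing a real-valued matrix while preserving the discretized value distributions of its rows and columns. They recommend it for general use, and they show with a $3\times3$ Latin square that its chain can be reducible. The number of classes is left to the user, as a compromise between accuracy and speed.

The counterexample does not tell whether reducibility matters on typical data. We therefore ask: *how finely can a random matrix be discretized before swap rotations stop reaching almost all of the state space?*

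We answer this for independent uniform entries, bounded aspect ratio, and a common number $q$ of row and column classes. The critical value is $q=16\sqrt{mn/27}$. Near it, only about one entry in ten takes part in any rotation that is legal in the original matrix. Nevertheless, when $q$ is below this value by a constant factor, rotations enable further rotations until almost the whole state space is reached. When $q$ is above it by a constant factor, more than three quarters of the entries stay in place forever.

The paper proceeds as follows. Section 2 reviews earlier work, and Section 3 states the theorem. Section 4 introduces trees of swaps. Section 5 treats the case of many classes, and Sections 6 and 7 the case of few classes. Section 8 discusses practical consequences, and Section 9 lists open problems.

## 2. RELATED WORK

For two classes, swaps connect all 0–1 matrices with given margins [2], and the spectral gap of the chain has recently been bounded [3]. For more classes, a discretized matrix is a three-way table with fixed two-way margins, and swaps are the basic $2\times2\times2$ moves [4]. Markov bases of three-way tables can be arbitrarily complicated [5], and already for three classes it is NP-hard to decide whether given counts are feasible [6]. Positive results use larger moves or improper states, and special margins. Examples are Latin squares [7] and matrices whose rows all have the same counts [8]. We know of no earlier theorem showing that swaps alone connect almost all of a typical state space for $q\ge3$.

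Thresholds given by the growth rate of Fuss–Catalan numbers are known in bootstrap percolation; see Refs. [9–11]. These results are the closest to ours, and our constant has the same origin. However, they concern monotone processes, in which nothing is ever lost. A swap destroys its inputs, so a monotone process only bounds what is reachable. Most of our proof is spent on passing from single entries to whole matrices.

Several tools are borrowed. Section 5 follows the witness method of Refs. [11,12], including its classification of steps, and the scale argument of Ref. [13]. Lemma 5 applies concentration to disjoint families as in Ref. [14]. The auxiliary configurations in Lemmas 7 and 8 are inspired by absorbers and octahedral decompositions in design theory [15]. The sequential coupling in Lemma 10 follows Marton [16].

## 3. REACHABILITY IN SWAP RANDOMIZATION

### 3.1. Basic Definitions

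Let $A\in[0,1]^{m\times n}$ have independent uniform entries, where $n\le m\le\alpha n$ for a fixed $\alpha$, and let $n\to\infty$. Divide $[0,1]$ into $q=q(n)$ equal intervals, called *classes*. The *class matrix* $X$ of $A$ is then uniform on $\{1,\dots,q\}^{m\times n}$. Its *margins* are the class counts of all rows and columns.

For $i\ne i'$ and $j\neq j'$, a *rotation* moves four entries along the cycle
$$(i,j)\to(i,j')\to(i',j')\to(i',j)\to(i,j).$$
It is *legal* if each pair of opposite corners currently holds entries of the same class. These are the moves of *SwapDiscretized* with $R=C=q$. The inverse of a legal rotation is legal.

The *fiber* $\mathcal F(A)$ consists of all rearrangements of the entries of $A$ that have the same margins. Let $\mathcal C(A)\subseteq\mathcal F(A)$ be the set reachable by legal rotations. The chain converges to the uniform distribution on $\mathcal C(A)$ [1, Theorem 5]. Its limit is thus at total variation distance $1-|\mathcal C(A)|/|\mathcal F(A)|$ from the uniform distribution on the fiber. An entry is *frozen* if it occupies the same cell in every matrix of $\mathcal C(A)$.

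### 3.2. Main Result

Put
$$\kappa=\frac{16}{\sqrt{27}},\qquad \lambda=\frac{mn}{q^2}.$$
For $\lambda<\kappa^{-2}=27/256$, let $x\in(1,4/3)$ be the least positive root of $x=1+\lambda x^4$. We write w.h.p. for "with probability tending to one".

THEOREM 1: *Let $A$ be as in Section 3.1, and fix $\varepsilon>0$.*

*(a) If $2\le q\le(\kappa-\varepsilon)\sqrt{mn}$, then $|\mathcal C(A)|/|\mathcal F(A)|\to1$ in probability, and w.h.p. no entry is frozen.*

*(b) If $q\ge(\kappa+\varepsilon)\sqrt{mn}$, then w.h.p. the fraction of frozen entries is $\exp(-\lambda x^3)+o(1)$. If also $q=o(n^2)$, then $|\mathcal C(A)|/|\mathcal F(A)|\to0$ in probability.*

Since $\lambda x^3=1-1/x<1/4$, the limiting fraction in (b) exceeds $e^{-1/4}$. Table 1 gives some values.

Table 1. The limiting fraction of frozen entries.

| $q/\sqrt{mn}$ | below $\kappa$ | just above $\kappa$ | 3.5 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
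| Frozen | 0 | 0.779 | 0.887 | 0.923 | 0.955 | 0.990 |

Constants below may depend on $\alpha$ and $\varepsilon$. We often use McDiarmid's inequality [17]. It says that a function of $k$ independent variables, each of which can change it by at most one, falls $t$ below its mean with probability at most $e^{-2t^2/k}$.

## 4. SWAPS AND TREES

In this section we describe the moves in a form that treats rows, columns and classes alike.

### 4.1. Configurations

Rows, columns and classes are the three *types* of *vertices*. A *triple* has one vertex of each type, and a *configuration* is a finite multiset of triples. We identify $X$ with the set of triples $(i,j,X_{ij})$. For a configuration $P$, let $\partial P$ be the multiset of pairs contained in its triples, and let $\deg_P(u)$ be the number of its triples that contain $u$. The configurations with $\partial P=\partial X$ are exactly the class matrices with the margins of $X$. We write $\le$ for inclusion of multisets and $\|\cdot\|$ for the $\ell_1$ norm.

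Two triples $\sigma=(i,j,a)$ and $\sigma'=(i',j',a')$ define the *swap*
$$(i',j,a)+(i,j',a)+(i,j,a')+(i',j',a')\ \longrightarrow\ (i,j,a)+(i,j',a')+(i',j,a')+(i',j',a).\tag{1}$$
It replaces four *inputs* by four *outputs* and preserves $\partial P$. The change is the *octahedron* $(i-i')\otimes(j-j')\otimes(a-a')$, which vanishes if $\sigma$ and $\sigma'$ share a vertex. We use the same word for the graph formed by the twelve pairs. Write $P\sim Q$ if swaps lead from $P$ to $Q$. A legal rotation acts on the class matrix as a swap, and every swap that changes a class matrix arises in this way.

### 4.2. Trees

A *tree* has a triple at each node. A node with triple $\sigma$ is either a leaf, or is *expanded* with a triple $\sigma'$ and has the four inputs of (1) as its children. The *size* $s$ is the number of expanded nodes, so there are $3s+1$ leaves. Performing the swaps from the bottom up turns the leaves into a configuration containing the root. The number of shapes of size $s$ is
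$$F_s=\frac1{3s+1}\binom{4s}{s}\le\kappa^{2s},\qquad\text{and}\qquad\sum_sF_s\lambda^s=x\quad\text{for }\lambda<\kappa^{-2}.$$

A tree is *proper* if its root and its $s$ triples $\sigma'$ have $3s+3$ distinct vertices. Then no two leaves share a pair, and the subtree at a node meets the rest of the tree only in the three vertices of that node. For a set $Y$ of triples, let $e(Y)$ be its number of vertices minus $|Y|$.

LEMMA 2: *Let $Y$ be a nonempty set of leaves of a proper tree of depth at most $t$. Then $e(Y)\ge2$, with equality exactly when $Y$ is the leaf set of the subtree at some node. If $Y$ does not contain four siblings, then $|Y|\le1+3t(e(Y)-2)$.*

PROOF 1: Replacing four siblings by their parent does not change $e(Y)$, so assume that there are none. For a node $u$, let $Y_u$ be the part of $Y$ in its subtree. Call $u$ occupied if $Y_u\neq\emptyset$, and then put $f(u)=e(Y_u)-2$. The subtrees of two siblings share exactly one vertex. Hence, if $u$ has $k\ge1$ occupied children $c$,
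$$f(u)\ge\sum_cf(c)+2(k-1)-\binom k2 .$$
The gain over $\sum_c f(c)$ is at least $0,1,1,0$ for $k=1,2,3,4$.

Call $u$ branching if $k\ge2$, and consider a branching node with no branching descendant. If it has $k=4$, some child is not in $Y$. The single element of $Y$ below that child misses one of the child's vertices, so the gain is again at least one. Thus there are at most $e(Y)-2$ such lowest nodes, and at most $t(e(Y)-2)$ branching nodes. As $|Y|=1+\sum(k-1)$, all claims follow. □

Let $Z$ be a set of triples, no two of which share a pair. A *forest over $Z$* has one proper tree rooted at each triple of $Z$. All non-root vertices must be distinct from each other and from the vertices of $Z$.

LEMMA 3: *Let $W$ be the leaf set of a forest of total size $s$ over a set $Z$ of bounded size. Only $O(s+1)$ proper trees have all their leaves in $W$.*

PROOF 2: The graph of pairs of $W$ arises from that of $Z$ by repeatedly gluing an octahedron along a triangle. An octahedron is 4-connected. Hence every octahedron in this graph is one of the glued ones or lies on the vertices of $Z$.

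Every octahedron of a tree with leaves in $W$ lies in this graph. There are $O(s+1)$ choices for the root and its octahedron. Consider a later node whose triple has a vertex outside $Z$. If the triple is in $W$, it lies in no octahedron except that of its parent, so it must be a leaf. Otherwise it must be expanded, and it lies in at most one other octahedron. The remaining $O(1)$ triples occur at most once each and have $O(1)$ continuations. □

## 5. ANALYSIS ABOVE THE THRESHOLD

In this section $q\ge(\kappa+\varepsilon)\sqrt{mn}$, and we prove Theorem 1(b).

### 5.1. Histories

Consider swaps with $i\ne i'$ and $j\ne j'$. We include the *monochrome* ones, with $a=a'$, since their rotations move real values. Initially the triples of $X$ are *available*. As long as possible, we *record* a swap whose inputs are available and which either

- outputs a triple that is not yet available, or
- has an input in $X$ that no recorded swap has used as an input.

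Its outputs then become available. At the end, all triples of all reachable class matrices are available. Hence the triple of every entry that is not frozen is an input of a recorded swap.

The *history* of a recorded swap consists of that swap and the histories of the swaps that first produced its inputs outside $X$. The *leaves* of a history are the triples of $X$ that it uses as inputs.

LEMMA 4: *Let a history have $s$ swaps, $\ell$ leaves and $v$ vertices, and put $g=\ell+2-v$. Then $g\ge0$ and $0\le 3s+1-\ell\le Cg^7$ for an absolute constant $C$. If $g=0$, the history is a proper tree.*

PROOF 3: Start with a graph of $\ell$ disjoint triangles, labelled by the leaves, and process the swaps in the recorded order. Each input is represented by a triangle, either that of a leaf or the output triangle of its first producer. Identify those vertices of the four input triangles that have equal labels, and merge parallel edges. The outputs are then triangles as well.

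Suppose that the inputs lie in $c$ components and that $\iota$ identifications are made. Call $\iota-2(c-1)$ the *cost* of the step. If the swap is not monochrome, each of its six vertices is shared by one pair of inputs, so $\iota\ge3,5,6$ for $c=2,3,4$. If it is monochrome and $c\ge2$, then $\iota\ge c+(c-1)$. Thus the cost is positive, except in *tree steps* ($c=4$, not monochrome) and *free steps* ($c=1$, $\iota=0$), where it is zero.

The final graph is connected. Its number of vertices is therefore $\ell+2$ minus the total cost, and this is at least $v$. So $g\ge0$, and there are at most $g$ costly steps. They make $h\le7g$ identifications.

We next bound the number $p_r(u,u')$ of induced paths of length $r$ between two vertices. Let $\omega(u)$ be one plus the number of costly identifications that went into $u$, and put $K=(6+h)(1+h)^2$. We claim that after $h'$ costly identifications,
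$$p_2(u,u')\le(6+h')\,\omega(u)\omega(u')\le K,\qquad p_3(u,u')\le(12+2h')K\,\omega(u)\omega(u').$$
A tree step attaches each old component along a triangle, so an induced path between two of its vertices stays inside it. Any other path has an interior vertex on the new octahedron, which gives $p_2\le6$ and $p_3\le12K$. Now let a costly identification merge $z_1,z_2$ into $z$. Induced paths ending at $z$ come from induced paths ending at $z_1$ or $z_2$, and $\omega(z)=\omega(z_1)+\omega(z_2)$. Paths with $z$ in their interior add at most $1$ to $p_2$ and $2K$ to $p_3$. The claim follows by induction.

A tree step creates no triangles other than its outputs. A triangle created by merging $z_1$ and $z_2$ comes from an induced path of length three between them. Hence the costly steps create $O(g^7)$ triangles in total.

A free step cannot be the first to use a leaf, since that leaf would still be a component of its own. So it outputs a triple that was not available before. The triangle of this triple must have been created by a costly step, and thus there are $O(g^7)$ free steps. The bounds on $\ell$ now follow from $\ell-1=\sum(c-1)$.

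If $g=0$, then $\ell=3s+1$ and $v=3s+3$. The $4s$ inputs include every leaf and an output of each of the $s-1$ earlier swaps. Each of these is therefore used exactly once, and the history is a proper tree. □

### 5.2. Counting the Frozen Entries

PROOF 4 (of Theorem 1(b)): Put $\theta=(\kappa/(\kappa+\varepsilon))^2$, and let $L$ be the least integer with $\theta^L\le n^{-3}$. For $\ell\le12L+4$, the expected number of sets of $\ell$ triples of $X$ on $v$ vertices is at most $n^{v-\ell}e^{O(L\log L)}$. Hence w.h.p. every history with $s\le4L+1$ has $g\le(\log\log n)^2$. By Lemma 4, it then has $b:=3s+1-\ell=(\log\log n)^{O(1)}$.

We encode such a history as a tree of size $s$, by attaching each swap except the last at one place where its output is used. Among the $3s+3$ vertex labels there are $b+g$ repetitions. After discarding $b$ leaves of the tree, we are left with the $\ell$ leaves of the history. The repetitions and the discarded leaves can be specified in $n^{o(1)}$ ways.

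Suppose that there are $v_1$ rows, $v_2$ columns and $v_3$ classes. Then $|v_1-v_2|\le b+g$ and $\ell-v_3\ge\max(0,2s-b)$. For given $s$ and $g$, the expected number of these histories is thus at most
$$n^{o(1)}F_s\max m^{v_1}n^{v_2}q^{v_3-\ell}\le n^{2-g+o(1)}\theta^s.$$
So w.h.p. no history has size in $(L,4L+1]$. The first history of size above $L$ would lie in this range, so there is none. Moreover, w.h.p. only $n^{1+o(1)}$ histories have $g\ge1$.

A *certificate* for a cell is a proper tree with leaves in $X$ in which the fourth child of the root is a leaf and is the triple of that cell. An entry with a certificate can be moved. Conversely, any input of a swap becomes the fourth child when the opposite output is taken as the root. Hence w.h.p. all but $o(n^2)$ of the movable entries have a certificate.

The expected number of certificates of a given shape of size $s$ is at most $\lambda^s$. For fixed $s$ it is $(1+o(1))\lambda^s$, also given the class of the cell. The sum of $\lambda^s$ over these shapes is $\lambda x^3$, with uniformly small tails. We may therefore restrict to sizes at most a large constant $s_0$. Passing to a subsequence, we may also assume that $\lambda$ converges. If the limit is zero, the first moment suffices, so let $q=\Theta(n)$.

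Take two cells in different rows and columns, and condition on their classes, which w.h.p. differ. We compute the joint factorial moments of their numbers of certificates. Start with the set $U$ of the two triples, and add the leaf sets $W$ of distinct certificates one at a time. Each addition changes $e(U)$ by at most $2-e(W\cap U)\le0$. An overlap pattern with a negative total change contributes $O(1/n)$.

By Lemma 2, a zero change requires that $W$ meets $U$ only in the three vertices of its own cell, or that $W\subseteq U$. If all earlier additions were of the first kind, the second is impossible. Indeed, the root octahedron of $W$ would be that of an earlier certificate, and the argument of Lemma 3 forces the two certificates to coincide.

The two counts therefore converge to independent Poisson variables. By Chebyshev's inequality, the fraction of cells without a certificate of size at most $s_0$ is concentrated. Letting $s_0\to\infty$ gives the frozen fraction $\exp(-\lambda x^3)+o(1)$.

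Finally, the expected number of proper trees with leaves in $X$ is at most $xmn$. So the number of available triples, divided by $n^2$, is bounded in probability. Every reachable class matrix is a subset of these triples. On the other hand, there are at most $(Cq/n)^{2mn}$ possible margins. Thus w.h.p. at least $(cn^2/q)^{mn}$ class matrices share the margins of $X$, for a constant $c>0$. Each of them corresponds to equally many elements of $\mathcal F(A)$, and the last claim follows. □

## 6. LOCAL MODIFICATIONS BELOW THE THRESHOLD

From now on $q\le(\kappa-\varepsilon)\sqrt{mn}$, where we may assume $\varepsilon\le1$. Put $\delta=1/2000$. In this section we show that near $X$, swaps can perform every modification of bounded size that preserves the pairs.

### 6.1. Many Disjoint Forests

Fix $r$ and $\beta>0$. A *pattern* is a nonempty set $\Pi\subseteq\{1,\dots,r\}^3$ whose elements have three distinct entries and pairwise agree in at most one position. A *system* consists of $r$ lists of $\lfloor\beta n\rfloor$ triples each, with all vertices distinct. Select one triple from each list. For each $\pi\in\Pi$, combine the row selected from list $\pi_1$, the column from list $\pi_2$ and the class from list $\pi_3$. These triples form the *target* of the selection.

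LEMMA 5: *Fix a pattern, and suppose that $q\ge n$. Then w.h.p., for every system, $X$ has at least $n^{2-\delta/2}$ disjoint subsets of size $O(\log n)$, each of which can be turned by swaps into a configuration containing a target.*

PROOF 5: Let $p=|\Pi|$. The sum $x_t$ of $\lambda^{\text{size}}$ over shapes of depth at most $t$ satisfies $x_0=1$ and $x_{t+1}=1+\lambda x_t^4$. Since $\lambda$ exceeds $27/256$ by a constant, $1+\lambda z^4-z$ has a positive lower bound for $z\ge0$. So $\lambda^{1/3}x_t\ge2$ after boundedly many steps, and each further step at least raises this quantity to the fourth power. Choose $t$ with $4^t=O(\log n)$ and $x_t\ge n^{p+2}$.

Fix a system. A *candidate* is a selection together with a forest of depth at most $t$ over its target. Its leaves occupy distinct cells. Let $M$ be the number of candidates with all leaves in $X$, and put $B=\lfloor\beta n\rfloor^rq^{-p}$. A choice of shapes of total size $s$ contributes $(1+o(1))B\lambda^s$ to $\mathrm EM$, so $\mathrm EM=(1+o(1))Bx_t^p$.

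Let $W$ be the leaf set of one candidate. We claim that
$$\sum q^{-|W'\setminus W|}\le n^{-2+o(1)}\,\mathrm EM,\tag{2}$$
where the sum is over the candidates whose leaf set $W'$ meets $W$.

In such a candidate, prune each maximal subtree with all leaves in $W$ to a single *marked* leaf. No four siblings are marked. Fix the pruned shapes, of total size $s$, and the positions of the $y\ge1$ marks. Let $z\le3y$ be the number of non-root vertices in marked leaves, plus the number of lists that supply a vertex to a marked leaf. By Lemma 3, each removed subtree has $O(\log n)$ choices. These subtrees determine $z$ of the choices that label the pruned forest, each of which had $\Theta(n)$ options. The contribution to (2) is therefore at most
$$B\lambda^s(C\log n)^y\,n^{-E},\qquad E=z-y.$$

Consider a tree with unmarked root and marked set $Y\ne\emptyset$. The set $Y$ has at least $|Y|$ non-root vertices. This is clear if $|Y|=1$, and otherwise Lemma 2 gives $e(Y)\ge3$. Also, the three vertices of a root come from different lists. Thus, if no root is marked, then $E\ge e(Y)\ge2$ for each such tree. In general we have $E\ge e(Y)-p$ and $E\ge-p$.

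In both cases Lemma 2 gives $y\le p+3pt(E+p)$. The positions of the marks and the factor $(C\log n)^y$ then cost only $\exp\big(O((E+p+1)(\log\log n)^2)\big)$. Summing over $E\ge2$ and over shapes proves (2) for the candidates without a marked root. For the others, the sum over $E$ is at most $n^{p+o(1)}$. But one of their pruned shapes is trivial, and such choices carry at most a fraction $p/x_t$ of $\sum\lambda^s$. This proves (2).

Let $Q$ count the ordered pairs of candidates in $X$ that share a leaf, including equal pairs. Let $D$ be the largest number of candidates in $X$ with disjoint leaf sets. Turán's theorem gives $M^2\le DQ$. By the Cauchy–Schwarz inequality and (2),
$$\mathrm ED\ge(\mathrm EM)^2/\mathrm EQ\ge n^{2-o(1)}.$$
One cell changes $D$ by at most one, so $D<n^{2-\delta/2}$ has probability at most $\exp(-n^{2-o(1)})$. There are only $\exp(O(n\log n))$ systems. □

### 6.2. Regularity of the Margins

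To cover small $q$, split every class into $k=\lceil n/q\rceil$ equal parts. The refined class matrix $\tilde X$ of $A$ has between $n$ and $\max(q,2n)$ classes, so Lemma 5 applies to it. Give rows and columns the *weight* $w=1$, and the original classes the weight $w=k$. Each of the following holds w.h.p.

1. Given $\eta>0$, for a sufficiently small constant $\beta'>0$, at most $\eta w(u)n$ pairs of $\partial X$ join any vertex $u$ to any vertex set of weight at most $\beta'n$.
2. For a constant $c>0$ and any $u,u'$ of different types, there is a set of weight at least $cn$ of vertices $z$ of the third type with the following property. The pairs $uz$ and $u'z$ occur in $\partial X$ at least $cw(u)w(z)$ and $cw(u')w(z)$ times, respectively.
3. For fixed $s$, any $s$ rows and $s$ columns have a class that occurs at least $s$ times in each of them. For any two classes, there are $s$ rows and $s$ columns that each contain both classes at least $s$ times.

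In Property 1, the count is a sum of independent bounded variables with mean $O(\beta'w(u)n)$. The Chernoff bound $(C\beta'/\eta)^{\Omega(\eta n)}$ beats the $2^{O(n)}$ choices.

For Property 3, work in $\tilde X$. Each candidate class, row or column qualifies with probability bounded away from zero. McDiarmid's inequality for classes, and independence for rows and columns, give $\Omega(n)$ qualifying vertices except with probability $e^{-\Omega(n)}$. The same argument gives any two vertices of different types $\Omega(n)$ common neighbours in $\partial\tilde X$. Averaging over the $k$ parts of a class yields Property 2.

Call $X$ *good* if it has these properties and has a refinement satisfying Lemma 5, for the finitely many parameter values used below. Then $X$ is good w.h.p. In Lemmas 6–9, $X$ is good and $n$ is large.

### 6.3. Creating One Triple

Let $\gamma>0$ be a small constant, chosen in the next proof. A configuration $N$ is *thin* if $\deg_N(u)\le\gamma w(u)n$ for all $u$. A configuration $P$ is *admissible* if $\partial P=\partial X+\partial N$ for some thin $N$.

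LEMMA 6: *Let $P$ be admissible with $\|P-X\|\le n^{2-\delta}$. Let $H+F\le P$, where $|H|\le3$ and $|F|\le\sqrt n$, and let $\tau$ be a triple with $\partial\tau\le\partial H$. Then there are configurations $W,Z,Y,H'$ such that*
$$W\le P-H-F,\quad|W|=O(\log n),\quad|Z|\le37,\quad W\sim Z+Y,\quad H+Z\sim\tau+H'.\tag{3}$$

PROOF 6: If $\tau\in H$, take $W$ empty. Otherwise $\tau=(i,j,a)$ and $H=(i,j,a_0)+(i,j_0,a)+(i_0,j,a)$. Call these six vertices *fixed*. We first build a proper tree on formal symbols, and later substitute vertices for them. Substitution takes swaps to swaps.

Expand $\tau$ with $(i_1,j_1,a_1)$. Expand its child $(i,j,a_1)$ with $(i_2,j_2,a_0)$, and treat $(i,j_1,a)$ and $(i_1,j,a)$ in the same way, using $j_0$ and $i_0$. This introduces nine *variables*. The leaves are the three triples of $H$, the triple $(i_1,j_1,a_1)$, and nine triples $\{u,z,z'\}$ with $u$ fixed and $z,z'$ variables. Each variable occurs with exactly two fixed vertices, and these have different types.

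For each of these nine leaves, introduce *partners* $y,y'$ such that $\{u,z,y\}$ and $\{u,z',y'\}$ are triples, and a *helper* $u^*$ of the type of $u$. Expand the leaf with $\{u^*,y,y'\}$. Its children are the two *link triples* $\{u,z,y\}$ and $\{u,z',y'\}$, together with $\{u^*,z,z'\}$ and $\{u^*,y,y'\}$.

The leaves now consist of $H$, 18 link triples, and 19 triples without fixed vertices. Assign one list to each variable together with its two partners, and one list to each helper. Then the 19 triples form a pattern with $r=18$.

We fill the lists greedily, using each vertex $u$ at most $w(u)$ times in total. For a variable with fixed vertices $u,u'$, a list element is a triple $\{z,y,y'\}$ for which $\{u,z,y\}$ and $\{u',z,y'\}$ lie in $P-H-F$. We reserve these two link triples, and do not reserve them again. The helper lists are arbitrary.

To see that this is possible, let $U$ consist of the exhausted vertices and the fixed rows and columns. Its weight is at most $54\beta n+4$. Call $z$ blocked for $u$ if every triple of $P$ on the pair $uz$ is reserved, lies in $H+F$, or has its third vertex in $U$. By Property 1, at most $(\eta+2\gamma+18\beta+o(1))w(u)n$ triples at $u$ are of this kind. The blocked vertices in the set of Property 2 thus have weight at most $(\eta+2\gamma+18\beta+o(1))n/c$. Choose $\eta$ and $\gamma$ small, and then $\beta$ small. Some $z\notin U$ is then blocked for neither $u$ nor $u'$. Its two link triples differ, because one of $u,u'$ lies in $U$.

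Lift the classes in the lists to distinct refined classes, apply Lemma 5, and project back to $X$. Only $n^{2-\delta}+O(n)$ triples of $X$ are missing from the unreserved part of $P-H-F$. So one of the disjoint sets of Lemma 5 lies in that part. Let $W$ be this set plus the 18 link triples of its selection, and let $Z$ be its target plus the same link triples. □

### 6.4. Modifications of Bounded Size

Repeated use of Lemma 6 has the following consequence, which we call *preparing* $G$. Let $P$ be admissible with $\|P-X\|\le n^{2-\delta}/2$. Let $F\le P$ and $G$ have bounded size, with $\partial G\le\partial(P-F)$. Then $O(\log n)$ swaps turn $P-F$ into a configuration containing $G$. Indeed, we create the triples of $G$ one at a time, adding each to $F$ once it is present.

LEMMA 7: *Let $Q+T$ be admissible and within distance $n^{2-\delta}/2$ of $X$. If $|T|\le100$ and $\partial T'=\partial T$, then $O(\log n)$ swaps lead from $Q+T$ to $Q+T'$.*

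PROOF 7: By Property 3, choose a class $\star$ that occurs at least 200 times in every row and column of $T$. For each member $\tau=(i,j,a)$ of $T$, choose its own new row $i_\tau$ and new column $j_\tau$, each containing $a$ and $\star$ at least 200 times. Put
$$G=\sum_{\tau=(i,j,a)\in T}\big[(i_\tau,j_\tau,a)+(i,j_\tau,\star)+(i_\tau,j,\star)\big]+\sum_{\sigma\ne\tau}(i_\sigma,j_\tau,\star).$$
Then $\partial G\le\partial Q$. We show that boundedly many swaps lead from $T+G$ to $T'+G$.

First swap on each rectangle $\{i,i_\tau\}\times\{j,j_\tau\}$. The cells of $T$ and all cells $(i_\sigma,j_\tau)$ now carry $\star$, while $(i,j_\tau)$ and $(i_\tau,j)$ carry $a$.

Since $\partial T'=\partial T$, we can bijectively assign to each $(i,j,a)\in T'$ a member $\tau\in T$ with the same row and class. Likewise we assign a member $\sigma\in T$ with the same column and class. Swap on $\{i,i_\sigma\}\times\{j,j_\tau\}$. These swaps create $T'$ and restore $\star$ to all cells $(i,j_\tau)$ and $(i_\sigma,j)$. They leave the triples $(i_\sigma,j_\tau,a)$, which describe a class-preserving permutation of $T$. Transpositions within a class are swaps with $\star$, and they return these triples to the diagonal.

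Now prepare $G$ inside $Q$, replace $T+G$ by $T'+G$, and undo the preparation. □

## 7. CONNECTING THE FIBER

In this section we prove Theorem 1(a). We connect nearby matrices with the help of extra triples, and then remove the extra triples. Finally we show that any two large parts of a typical fiber contain nearby matrices.

### 7.1. Adding Extra Triples

LEMMA 8: *Let $\partial X'=\partial X$ and $\|X'-X\|\le D=o(n^2)$. There is a thin $N$ with $|N|=O(D)$ such that swaps lead from $X+N$ to $X'+N$ within distance $O(D)$ of $X$.*

PROOF 8: Let $\zeta>0$ be a small constant. The implied constants below do not depend on it.

*Step 1: removing high degrees.* Call $u$ heavy if it lies in more than $\zeta w(u)n$ triples of $X'-X$. The heavy vertices have total weight $o(n)$.

In a heavy row $i$, the two configurations differ by a permutation of classes among the triples that they do not share. Write this permutation as a product of two involutions. Each transposition, say of the classes in $(i,j,a)$ and $(i,j',a')$, is a swap if the triples $(i',j,a')$ and $(i',j',a)$ are present. Add these extra triples to both configurations, and perform the swap in the first one. Spread the rows $i'$ evenly over the rows that are not heavy.

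Treat all heavy rows in this way, then the heavy columns, and then the heavy classes. A round does not touch the heavy vertices of earlier rounds, and it adds $O(D)$ triples. A vertex $u$ of the type being treated receives $o(w(u)n)$ extra triples. Any other vertex receives at most two for each current pair that joins it to a heavy vertex. By Property 1 with $\eta=\zeta$, this is $O(\zeta w(u)n)$ in each of the three rounds.

We obtain $P\sim X+N_1$ and $P'=X'+N_1$. Both $N_1$ and $T=P'-P$ have size $O(D)$ and degrees $O(\zeta w(u)n)$, counted with absolute values.

*Step 2: a sparse generating family.* We find $O(D)$ octahedra whose integer span contains $T$, with each vertex $u$ in $O(\zeta w(u)n)$ of them.

The part of $T$ in one class has zero row and column sums. Two involutions write it as a sum of rectangles $(i-i')\otimes(j-j')$, increasing the degrees by at most a constant factor. Give each rectangle its own *copy* of the class. Now $T$ is a signed sum of $O(D)$ *terms* $\tau$, whose pairs cancel even when copies are distinguished. Each row, column and copy lies in $O(\zeta n)$ terms.

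Place the rows, the columns and the copies at the leaves of three ordinary rooted trees of depth 8, with at most $\lceil n^{1/4}\rceil$ children per node. Their product is a cubical complex. For a term $\tau=(i,j,a)$, the product of its three paths to the roots is an $8\times8\times8$ *box*. The three faces on which a coordinate is a root each depend on just one pair of $\tau$, so they cancel in the signed sum. Denote the other three faces by $\mathrm{top}(\tau)$. Then
$$\sum\pm\,\mathrm{top}(\tau)\ \text{ is an integer combination of boundaries of unit cubes of the boxes.}\tag{4}$$
Write $o$ for the roots. The boundary of $\mathrm{top}(\tau)$ runs through the *corners* $(i,o,o)$, $(o,j,o)$ and $(o,o,a)$, and we orient it in this order. It consists of three paths, each depending on only one pair of $\tau$.

Now regard all triples as oriented triangles of the complete tripartite complex. A set of vertices containing all three types spans a simply connected subcomplex. Its 2-cycles form the tensor product of three zero-sum lattices, and so are generated by its octahedra.

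Assign a triple $h(z)$ to each node $z$ of the boxes. For a corner, $h(z)$ must contain the corresponding row, column or class. Define a chain map $\psi$ as follows. It sends $z$ to a vertex of $h(z)$, and a corner to its corresponding vertex. It sends each edge to a path and each square to a 2-chain with the required boundary, using only vertices assigned to the nodes of that edge or square. Similarly, for each pair $\xi$ of a term, choose a 2-chain $\phi(\xi)$ whose boundary is $\xi$ minus the image of its path, using only vertices assigned to that path.

With oriented boundaries, $\tau-\psi(\mathrm{top}(\tau))-\phi(\partial\tau)$ is a 2-cycle on the vertices assigned to $\mathrm{top}(\tau)$. The $\phi$ terms cancel in the signed sum. By (4), $T$ is therefore in the span of the octahedra of $O(D)$ vertex sets of bounded size. There is one set for each $\mathrm{top}(\tau)$ and one for each distinct unit cube.

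A node lies in $O(n^{3/4})$ unit cubes. It lies in $O(\zeta n)$ tops, since a node of a top determines a row, column or copy of its term. Choose every unforced vertex of $h(z)$ to be a currently least used vertex of its type. These choices put $u$ in $O(Dw(u)/n+\zeta n)$ sets. The corners put $u$ in $O(1)$ sets per term containing $u$ or a copy of it. This gives the required degrees.

*Step 3: following a line segment.* Write $T=\sum c_OO$ over the nonzero octahedra of this family. Let $N_2$ be the sum of all their inputs and outputs. As $t$ increases from 0 to 1, follow $P+N_2+\sum\lfloor tc_O\rfloor O$, changing one coefficient by one unit at a time. Every state has the form
$$(1-t)P+tP'+N_2+\sum\theta_OO,\qquad|\theta_O|\le1.$$
It is therefore nonnegative and within distance $O(D)$ of $X$, and every step is a swap. For small $\zeta$, the configuration $N=N_1+N_2$ is thin. □

### 7.2. Removing the Extra Triples

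LEMMA 9: *Let $Q$ and $Q+\tau$ be admissible. Suppose that swaps lead from $Q+\tau$ to $Q'+\tau$ within distance $\rho\le n^{2-\delta}/4$ of $X$. Then swaps lead from $Q$ to $Q'$ within distance $\rho+O(\log n)$ of $X$.*

PROOF 9: For each configuration $P$ on the path, fix $H\le P$ with $|H|\le3$ and $\partial\tau\le\partial H$. At the two ends take $H=\tau$. A *removal* for $P$ is a choice of $W,Z,Y,H'$ as in (3), with $F$ empty. Its *result* is
$$M=P-H-W+Y+H'.$$
We have $\partial M=\partial Q$. At the two ends, the empty removal has result $Q$ or $Q'$.

Let $P$ and $\hat P$ be the same or consecutive configurations of the path. Call removals for them *compatible* if
$$P=B+E+W+\hat W,\qquad\hat P=B+\hat E+W+\hat W,$$
where $H\le E$, $\hat H\le\hat E$ and $|E|\le10$. In this case $M$ contains $\hat W$, and $\hat M$ contains $W$. Performing their swaps gives
$$M\sim B+Y+\hat Y+(E-H+H'+\hat Z),\qquad\hat M\sim B+Y+\hat Y+(\hat E-\hat H+\hat H'+Z).$$
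The two bracketed configurations have the same pairs and at most 83 triples. By Lemma 7, $M\sim\hat M$, along a path within distance $O(\log n)$ of $P$.

Any two removals for the same $P$ are compatible with a third. To get it, apply Lemma 6 with $F$ the least multiset containing both of their sets $W$. Consecutive configurations also have compatible removals. Here we let $E$ and $\hat E$ be the two sides of the swap, enlarged by at most six common triples so that they contain $H$ and $\hat H$. We apply Lemma 6 with $F=E-H$, and then with $F=\hat E-\hat H+W$. Thus all results along the path are connected, including $Q$ and $Q'$. □

Apply Lemma 8 with $D=2n^{2-2\delta}$, and then Lemma 9 once for each triple of $N$. The distance stays $O(D\log n)$. We conclude:

$$\text{A good }X\text{ is connected to every }X'\text{ with the same margins that differs in at most }n^{2-2\delta}\text{ cells.}\tag{5}$$

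### 7.3. Large Parts of a Fiber Are Close

LEMMA 10: *Fix $\eta>0$, and let $n$ be large. Suppose that, for a set of margins of probability at least $\eta$, each of two sets $\mathcal X^1,\mathcal X^2$ of class matrices has conditional probability at least $\eta$. Then some $X^1\in\mathcal X^1$ and $X^2\in\mathcal X^2$ have the same margins and differ in at most $n^{2-2\delta}$ cells.*

PROOF 10: Order the cells row by row. For a cell $c=(i,j)$, let $R_c$ be the vector of class counts of the last $r=n-j+1$ entries of row $i$. Let $C_c$ be that of the last $s=m-i+1$ entries of column $j$. Both are determined by the margins and the earlier cells. For uniform $X$ they are independent given $X_c$, and Bayes' rule gives
$$g_c(a):=\Pr(X_c=a\mid R_c,C_c)=\frac{R_c(a)C_c(a)}{\langle R_c,C_c\rangle}.$$

The joint law of $(R_c,C_c)$ has density $q\langle R_c,C_c\rangle/(rs)$ with respect to the product of its marginals. Under that product, $\langle R_c,C_c\rangle$ is a sum of $rs$ pairwise independent indicators of mean $1/q$. So the density has variance $(q-1)/(rs)$. Writing $I$ for mutual information, we get
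$$I(R_c;C_c)\le\frac q{rs},\qquad\Pr\Big(\langle R_c,C_c\rangle<\frac{rs}{2q}\Big)\le\frac{2q}{rs}.\tag{6}$$

Let $p_c$ be the law of $X_c$ given the margins and the earlier cells, and let $\mathrm H$ denote entropy. Conditional independence gives
$$\mathrm H(X_c\mid R_c,C_c)=\mathrm H(X_c\mid R_c)+\mathrm H(X_c\mid C_c)-\log q+I(R_c;C_c).$$
By the chain rule, the first three terms on the right sum over $c$ to
$$\mathrm H(X)-\mathrm H(\text{row counts})-\mathrm H(\text{column counts})\le\mathrm H(X\mid\text{margins})=\sum_c\mathrm E\,\mathrm H(p_c).$$
Hence the Kullback–Leibler divergences satisfy
$$\sum_c\mathrm E\,\mathrm{KL}(p_c\,\|\,g_c)\le\sum_cI(R_c;C_c)=O(n\log^2n).\tag{7}$$

Draw the margins conditioned on the given set. Then draw $X^1$ and $X^2$ uniformly from the matrices of $\mathcal X^1$ and $\mathcal X^2$ with these margins. Do this cell by cell, coupling their conditional laws $p^1_c$ and $p^2_c$ optimally. Each $X^l$ has density at most $\eta^{-2}$ with respect to the uniform law, and $\sum_c\mathrm E\,\mathrm{KL}(p_c^l\|p_c)\le\log(1/\eta)$. By (7) and the inequalities of Pinsker and Cauchy–Schwarz,
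$$\sum_c\mathrm E\,\|p^l_c-g_c^l\|_{TV}=O(n^{3/2}\log n).$$
Here superscripts indicate the matrix in which a quantity is evaluated. By (6), for all but an expected $O(n\log^2n)$ cells,
$$\|g^1_c-g^2_c\|_{TV}\le\frac{2q}{rs}\sum_a\Big(|R^1_c(a)-R^2_c(a)|\,C^1_c(a)+|C^1_c(a)-C^2_c(a)|\,R^2_c(a)\Big).\tag{8}$$

Let $L=\lfloor\frac18\log_2n\rfloor$. Take consecutive intervals $I_0,\dots,I_{L-1}$ of rows, each holding one hundredth of the remaining rows, rounded down. Take intervals $J_0,\dots,J_{L-1}$ of columns in the same way. At least $n^{0.9}$ rows and columns remain. Except with probability $e^{-\Omega(\sqrt n)}$, in both matrices every class fills at most a fraction $2/q$ of every contiguous submatrix of area at least $n^{3/2}$.

Fix a row $i\in I_u$, and sum the first term of (8) over $j\in J_v$. We have $\sum_jC_c^1(a)\le2s|J_v|/q$ and $|J_v|/r\le1/99$. Also, $|R^1_c(a)-R^2_c(a)|$ is at most the number of occurrences of $a$, in either matrix, among the disagreeing cells of row $i$ up to the end of $J_v$. The sum is therefore at most $8/99$ times the number of these cells. The second term is bounded in the same way along columns.

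Let $d_{uv}$ be the expected number of disagreements in $I_u\times J_v$. We have shown that, for some $\Delta=O(n^{3/2}\log n)$,
$$d_{uv}\le \Delta+\frac14\Big(\sum_{v'\le v}d_{uv'}+\sum_{u'\le u}d_{u'v}\Big).$$
Induction gives $d_{uv}\le2^{u+v+1}\Delta$, so these blocks contribute $O(n^{7/4}\log n)$. Only $O(0.99^Ln^2)=o(n^{2-2\delta})$ cells lie outside them. □

### 7.4. Completing the Proof

PROOF 11 (of Theorem 1(a)): We first consider class matrices. Suppose that for some small $\eta>0$ and infinitely many $n$, with probability at least $2\eta$ no swap component holds a fraction $1-4\eta$ of the class matrices with the margins of $X$. For such margins, the components can be divided into two groups of conditional probability at least $2\eta$ each. Delete the matrices that are not good. Both groups keep probability at least $\eta$, except for margins of total probability $o(1)$. Now Lemma 10 contradicts (5).

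Hence the largest component holds a fraction tending to one in probability. Since $X$ is uniform given its margins, it lies in this component w.h.p.

It remains to show that, when $X$ is good, legal rotations can exchange any two entries of the same class $a$ and leave all others in place. Let their cells be $(i,j)$ and $(i',j')$. Use Property 3 as in Lemma 7 to choose a class $\star$, new rows $u_1,u_2$ and new columns $v_1,v_2,v_3$. Without moving the two entries, prepare a $2\times3$ block of class $a$ on these rows and columns, together with $\star$ in the cells $(i,v_1)$, $(u_1,j)$, $(i',v_2)$ and $(u_2,j')$.

Rotate each of the rectangles $\{i,u_1\}\times\{j,v_1\}$ and $\{i',u_2\}\times\{j',v_2\}$ twice. This brings both entries into the block. Rotations generate all permutations of a $2\times3$ matrix [1, Theorem 3], and all rotations in the block are legal. So we can exchange the two entries there. The class matrix is unchanged by this exchange, and we can undo all the earlier rotations.

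Thus no entry is frozen, and $\mathcal C(A)$ contains every rearrangement whose class matrix lies in the component of $X$. Each class matrix corresponds to equally many rearrangements, which finishes the proof. □

## 8. PRACTICAL GUIDELINES FOR CHOOSING THE NUMBER OF CLASSES

For a square matrix, the experiments of Ref. [1] use $q=\lfloor2\sqrt n\rfloor$. This is far below the threshold. On large uniform random data, reducibility then has a vanishing effect on the limiting distribution of the chain.

The same paper suggests matching $q$ to the precision of the measurements. Theorem 1 indicates that this rule should be combined with a check of $q/\sqrt{mn}$. Beyond the threshold, running the chain for longer does not help. The $p$-values of Besag and Clifford [18] remain valid under the uniform null model, but the test then conditions on the positions of most entries. For $q=o(n^2)$ almost all of the fiber is missed, so a different sampler is needed to explore it. These statements are asymptotic, and we have not estimated the size at which they become accurate.

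## 9. CONCLUDING REMARKS

We have located the point at which discretized swap rotations cease to reach almost all of the fiber of a uniform random matrix of bounded aspect ratio. The transition occurs at $q=16\sqrt{mn/27}$, and the frozen fraction jumps across it.

Several questions remain open. Our paths may be long, and we do not know whether the chain mixes in polynomial time all the way up to the threshold. The critical window is not covered. Nor are very tall matrices, different numbers of row and column classes, or data with row and column effects. Finally, Latin squares have $\lambda=1$, well inside the connected range, but their margins are not typical. It would be interesting to know whether a similar theorem holds for them, up to parity invariants.

## REFERENCES

[1] M. Ojala, N. Vuokko, A. Kallio, N. Haiminen, and H. Mannila, Randomization methods for assessing data analysis results on real-valued matrices, Stat Anal Data Min 2(4) (2009), 209–230.

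[2] H. J. Ryser, Combinatorial properties of matrices of zeros and ones, Can J Math 9 (1957), 371–377.

[3] W. Fu, Q. Qin, and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636, 2026.

[4] P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, Ann Stat 26 (1998), 363–397.

[5] J. A. De Loera and S. Onn, Markov bases of three-way tables are arbitrarily complicated, J Symb Comput 41 (2006), 173–181.

[6] C. Dürr, F. Guiñez, and M. Matamala, Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard, SIAM J Discrete Math 26 (2012), 330–352.

[7] M. T. Jacobson and P. Matthews, Generating uniformly distributed random Latin squares, J Combin Des 4 (1996), 405–437.

[8] M. Aksen, I. Miklós, and K. Zhou, Half-regular factorizations of the complete bipartite graph, arXiv:1602.04316, 2016.

[9] N. Morrison and J. A. Noel, A sharp threshold for bootstrap percolation in a random hypergraph, arXiv:1806.02903, 2018.

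[10] E. Lubetzky and Y. Peled, The threshold for stacked triangulations, arXiv:2112.12780, 2021.

[11] Z. Bartha, B. Kolesnik, G. Kronenberg, and Y. Peled, Sharp Fuss–Catalan thresholds in graph bootstrap percolation, arXiv:2510.26724, 2025.

[12] J. Balogh, B. Bollobás, and R. Morris, Graph bootstrap percolation, Random Struct Algorithms 41 (2012), 413–440.

[13] M. Aizenman and J. L. Lebowitz, Metastability effects in bootstrap percolation, J Phys A 21 (1988), 3801–3813.

[14] B. Bollobás, The chromatic number of random graphs, Combinatorica 8 (1988), 49–55.

[15] P. Keevash, The existence of designs, arXiv:1401.3665, 2014.

[16] K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, Ann Probab 24 (1996), 857–866.

[17] C. McDiarmid, On the method of bounded differences, In Surveys in Combinatorics, Cambridge University Press, 1989, 148–188.

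[18] J. Besag and P. Clifford, Generalized Monte Carlo significance tests, Biometrika 76(4) (1989), 633–642.
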